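\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\lc}{\mathit{left}}
\newcommand{\rc}{\mathit{right}}

\title{Zip-Tries Revisited: A Short Proof of the Sequential Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Eppstein, Gila,
Goodrich, and Kitagawa on \emph{zip-tries}. On a word RAM with $\alpha$
characters per word, a zip-trie of at most $n$ strings can be searched or
updated in $\Oh(\ell/\alpha+\log n)$ time w.h.p., where $\ell$ is the length of
the longest common prefix (LCP) of the operand with a stored string. A node $v$
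needs $\Oh(\log\log n+\log\log(\ell_v/\alpha))$ bits of metadata w.h.p., where
$\ell_v$ is its greatest LCP length with another stored string. As in the
original, $n$ is fixed in advance and the operations do not depend on the
structure's random choices.

The proof has two lemmas. The first analyzes a search in which approximate LCP
lengths say only where a comparison starts. The second maintains those lengths
as subtree minima. A short further argument gives a variant with
$\Oh(\log\log n)$ bits per node w.h.p.\ for strings of any length, in the same
time, using $\Oh(\ell/\alpha+\log n)$ words of temporary space.
\end{abstract}

\section{Introduction}

A \emph{string dictionary} keeps a changing set of strings in lexical order and
answers prefix, predecessor, and successor queries on it. Any balanced binary
search tree can serve as one, but a search may then read the same long prefix
at every node it visits. Manber and Myers~\cite{MM} showed how stored longest
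common prefix (LCP) lengths prevent this rereading in a sorted array. Grossi
and Italiano~\cite{GI} and Irving and Love~\cite{IL} did the same for dynamic
trees.

Exact LCP lengths can take far more room than the balance information of a
tree. The zip trees of Tarjan, Levy, and Timmel~\cite{TLT} and the zip-zip
trees of Gila, Goodrich, and Tarjan~\cite{GGT}, for example, stay balanced with
$\Oh(\log\log n)$ bits per node w.h.p. In 2025, Eppstein, Gila, Goodrich, and
Kitagawa~\cite{EGGK} introduced the \emph{zip-trie}, which adds two
\emph{rounded} LCP lengths to each node of such a tree. Their main theorem
\cite[Theorem~4.1]{EGGK} says that this exponentially shorter metadata costs
only a constant factor in time.

Their proof, the only one we know of, has three stages. It first analyzes a
three-case comparison rule that deduces the order of two keys from exact LCP
lengths. It then shows that nodes off the zipping paths keep their nearest
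smaller and larger ancestors, and derives repair rules for the nodes on those
paths by identifying their new ancestors. Last, it transfers the analysis from
exact lengths to rounded ones.

\subsection*{Our Results.}
We prove the same theorem (Theorem~\ref{thm:main}), for the same trees and the
same fields in each node. We keep its assumptions: a bound $n$ on the number of
keys is known in advance, and the operations are independent of the random
ranks. Two changes to the procedures shorten the argument.

First, we never let the metadata decide a comparison. A single formula says
where to start reading, and the strings decide the rest. Any underestimates of
the LCP lengths then give a correct search, and one inequality pays for both
the reading and the rounding (Lemma~\ref{lem:search}). This removes the three
cases and the transfer from exact to rounded lengths.

Second, we attach the metadata to subtrees, including empty ones, so that each
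value is the minimum of the two below it. An update changes one or two leaves
and recomputes minima (Lemma~\ref{lem:update}). This removes the tracking of
ancestors and the repair rules.

We retain the rounding scheme of~\cite{EGGK}, whose three-line analysis we
include, and the standard height bound for zip trees, which we prove in an
appendix. No result of~\cite{EGGK} is assumed.

Finally, we show that the term of the space bound that depends on the strings
can be dropped, if an operation may use temporary space proportional to its
time bound (Theorem~\ref{thm:cap}). This addition is not needed for
Theorem~\ref{thm:main}.

\subsection*{Related Work.}
The ingredients of our proof are classical, and our contribution is to arrange
them so that rounding and zipping need almost no attention. Apart
from~\cite{EGGK}, the closest sources are Manber and Myers~\cite{MM} and Amir
et al.~\cite{AFGKLL}. Appendix~\ref{app:related} says what comes from each.

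\section{Bookend Searching with Approximate Labels}\label{sec:search}

In this section we show how to search any binary search tree of strings, given
good underestimates of certain LCP lengths.

\subsection*{A Review of Common Prefixes.}
We work in the word RAM model. Each string is stored with its length and is
packed $\alpha$ characters to a word, first character most significant. Taking
$\alpha=1$ covers unpacked strings. We write $\prec$ for lexical order and
measure common prefixes in whole words:
\[
  \lambda(y,z)=\bigl\lfloor(\text{LCP length of $y$ and $z$})/\alpha\bigr\rfloor .
\]
We set $\lambda=0$ if either argument is one of the sentinels $\pm\infty$.

\begin{fact}\label{fact:min}
$\lambda(y,z)\ge\min\{\lambda(y,u),\lambda(u,z)\}$, with equality if
$y\preceq u\preceq z$.
\end{fact}

\begin{proof}
A prefix that $u$ shares with both $y$ and $z$ is common to $y$ and $z$.
Conversely, a prefix common to $y$ and $z$ begins every string between them.
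\end{proof}

Number the words of a string from $0$. For $s\le\lambda(x,v)$, a \emph{scan} of
$x$ and $v$ from $s$ compares their words $s,s+1,\dots$ until the two words
differ or one is not full. It stops at word $t=\lambda(x,v)$, after
$\Oh(1+t-s)$ time. That word and the two lengths give the order of $x$ and $v$,
and tell whether $x$ is a prefix of $v$.

\subsection*{Our Search Method.}
We identify each node with its key, and regard each null pointer as an empty
subtree, called a \emph{leaf}. The leaves thus correspond to the gaps between
consecutive keys, including the two outer gaps. The \emph{height} of a tree is
the largest number of keys on a path from the root to a leaf.

Borrowing a term from~\cite{EGGK}, we call the keys just before and just after
a subtree in symmetric order its \emph{bookends}, using $\pm\infty$ where there
is no such key. If the subtree at $v$ has bookends $(a,b)$, then $v.\lc$ and
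$v.\rc$ have bookends $(a,v)$ and $(v,b)$.

Each subtree $U$ has an integer \emph{label} $g(U)$, kept beside the pointer to
$U$, so that a node holds two labels. Fix an integer $f\ge1$. A label $g$ is
\emph{valid} for bookends $(a,b)$ if
\[
  (1-1/f)\,\lambda(a,b)\;\le\;g\;\le\;\lambda(a,b).
\]
Our search is shown in Figure~\ref{fig:search}.

\begin{figure}[ht]
\begin{algorithmic}
\Procedure{Search}{$x$}
  \State $v\gets\text{root}$;\quad $p\gets0$;\quad $q\gets0$
  \While{$v$ is not a leaf}
    \State $s\gets\max\bigl\{\min\{p,\,g(v.\lc)\},\ \min\{q,\,g(v.\rc)\}\bigr\}$
    \State scan $x$ and $v$ from $s$, obtaining $t=\lambda(x,v)$ and their order
    \State \textbf{if} $v\prec x$ \textbf{then} $(p,v)\gets(t,v.\rc)$
           \textbf{else} $(q,v)\gets(t,v.\lc)$
  \EndWhile
  \State \Return $p$, $q$, and the path taken
\EndProcedure
\end{algorithmic}
\caption{Bookend search with approximate labels. It always ends at a leaf, even
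when $x$ is stored.}
\label{fig:search}
\end{figure}

\begin{lemma}\label{lem:search}
Consider a tree of height $h$ with valid labels, and let $\ell$ be the greatest
LCP length of $x$ with a stored key. Then \textsc{Search}$(x)$ ends at the leaf
whose bookends satisfy $a\prec x\preceq b$, with $p=\lambda(x,a)$ and
$q=\lambda(x,b)$. It takes $\Oh\bigl(1+h+(1+h/f)\,\ell/\alpha\bigr)$ time.
\end{lemma}

\begin{proof}
The invariant is that $a\prec x\preceq b$, $p=\lambda(x,a)$, and
$q=\lambda(x,b)$, where $(a,b)$ are the bookends of the current subtree. It
holds at the root. Since $g(v.\lc)\le\lambda(a,v)$ and
$g(v.\rc)\le\lambda(v,b)$, Fact~\ref{fact:min} gives $s\le\lambda(x,v)$. So the
scan is correct, and the step preserves the invariant.

For the time, consider a step to the right; a step to the left is symmetric.
Here $a\prec v\prec x$, so $\lambda(a,v)\ge\lambda(a,x)=p$ by
Fact~\ref{fact:min}. Hence $s\ge\min\{p,g(v.\lc)\}\ge(1-1/f)\,p$, and as
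$p\le\ell/\alpha$,
\begin{equation}\label{eq:step}
  t-s\;\le\;(t-p)+\frac{\ell}{\alpha f}.
\end{equation}
The term $t-p$ is this step's change in $p+q$, which starts at $0$ and never
exceeds $2\ell/\alpha$. Summing over at most $h$ steps gives
$\sum(t-s)\le(2+h/f)\,\ell/\alpha$.
\end{proof}

\section{A Review of Zip Trees}\label{sec:zip}

In this section we recall the two properties of zip trees that we use: they are
shallow, and their updates are confined to two paths.

In a \emph{zip tree}~\cite{TLT}, each key receives an independent rank $r_1$
with $\Pr[r_1\ge j]=2^{-j}$ for $j=0,1,\dots$. The tree is a binary search tree
on the keys and a max-heap on the ranks, and the smaller key wins a tie. A
\emph{zip-zip tree}~\cite{GGT} first tries to break ties by a second random
rank, drawn from a range of size polylogarithmic in $n$.

Throughout, $n\ge2$ bounds the number of keys, and ``w.h.p.'' means with
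probability $1-\Oh(n^{-c})$ at any given operation, for any fixed $c\ge1$.
Logarithms are binary, and inside $\Oh(\cdot)$ they are taken to be at
least~$1$.

\begin{fact}\label{fact:height}
If the operations are independent of the ranks, then w.h.p.\ a zip tree or
zip-zip tree has height $\Oh(\log n)$ and every $r_1$ is $\Oh(\log n)$. In
particular, the ranks take $\Oh(\log\log n)$ bits per node.
\end{fact}

For zip trees this is due to Tarjan, Levy, and Timmel~\cite{TLT}.
Appendix~\ref{app:height} gives their argument in a form that covers both
variants.

If $x$ is not stored, its \emph{path} runs from the root to the leaf whose gap
contains $x$. If $x$ is stored, its two \emph{paths} run from the root to the
leaves just before and just after $x$. An insertion places $x$ on its path
according to rank and \emph{unzips} the rest of the path. The smaller keys
become the rightmost path of $x.\lc$, and the larger keys become the leftmost
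path of $x.\rc$. A deletion undoes this, \emph{zipping} the two paths together
in rank order.

In both operations, every path node other than $x$ keeps its child on the side
away from $x$. Thus an update splits one leaf into two or merges two into one,
relinks the paths of $x$, and preserves the subtrees hanging off these paths.
It needs no key comparisons beyond those made by \textsc{Search}$(x)$, and its
time is proportional to the length of the paths.

\section{Zip-Tries}\label{sec:trie}

In this section we prove the main theorem. A \emph{zip-trie} is a zip tree or
zip-zip tree with valid labels for $f=\lceil\log n\rceil$, stored in the
rounded form described below. The bookends of the subtree at $v$ are the
nearest smaller and nearest larger keys among the ancestors of $v$. So the two
labels in $v$ are the two LCP fields of~\cite{EGGK}, measured in words.

\begin{theorem}[Eppstein, Gila, Goodrich, and Kitagawa]\label{thm:main}
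Let $T$ be a zip-trie on at most $n$ keys, where $n$ is fixed in advance and
the operations are independent of the ranks. In the word RAM model, a prefix
search, predecessor or successor query, insertion, or deletion for a string $x$
takes $\Oh(\ell/\alpha+\log n)$ time w.h.p., where $\ell$ is the greatest LCP
length of $x$ with a key of $T$. Moreover, w.h.p.\ every node $v$ has
$\Oh(\log\log n+\log\log(\ell_v/\alpha))$ bits of metadata, where $\ell_v$ is
the greatest LCP length of $v$ with another key of $T$.\footnote{As
in~\cite{EGGK}, keys and child pointers are not metadata. The original
statement writes $\ell$ in both bounds; in its space analysis, $\ell$ is the
LCP length being stored, which is at most $\ell_v$. The convention that $n$ is
the maximum size is stated there after Corollary~4.7.}
\end{theorem}

\begin{corollary}\label{cor:range}
Under the same assumptions, w.h.p., the $m$ keys with prefix $x$ can be listed
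in $\Oh(\ell/\alpha+\log n+m)$ time. So can the $m$ keys in a given range, with
$\ell$ taken to be the larger of its values for the two endpoints.
\end{corollary}

\subsection*{Update Operations.}
We first show that the labels can be maintained as subtree minima.

\begin{lemma}\label{lem:update}
After \textsc{Search}$(x)$, we can insert or delete $x$ and keep all labels
valid in $\Oh(h)$ time, where $h$ bounds the height before and after the
update.
\end{lemma}

\begin{proof}
If $a\prec v\prec b$, then by Fact~\ref{fact:min},
\begin{equation}\label{eq:min}
  \text{the minimum of valid labels for $(a,v)$ and $(v,b)$ is valid for $(a,b)$.}
\end{equation}
A subtree hanging off the paths of $x$ is separated from $x$ in symmetric order
by its parent. So it and its own subtrees keep their bookends, and their labels
stay valid.

An insertion creates two leaves, whose bookends have $\lambda$-values $p$ and
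$q$; give them any valid labels, such as $p$ and $q$ themselves. A deletion
merges two leaves; give the result the smaller of their labels, which is valid
by~\eqref{eq:min} with $v=x$. Now go up the paths of $x$, setting each label to
the minimum of the two below it. These labels are valid by~\eqref{eq:min}.
\end{proof}

\subsection*{Reducing Label Size.}
Only two numbers enter the structure at an insertion, and none at a deletion.
Every other label written is a copy. It is therefore enough to round $p$ and
$q$, which we do as in~\cite{EGGK}.

To round an integer $t\ge0$, halve it, discarding remainders, until the result
$d$ is below $2f$. If this takes $e$ halvings, store the pair $(d,e)$ to
represent $g=d\,2^e$. If $e=0$, then $g=t$. Otherwise $t/2^{e-1}\ge2f$, so
\[
  0\;\le\;t-g\;<\;2^e\;\le\;t/f .
\]
Either way the label is valid. Since $d<2f$ and $2^e\le\max\{1,g\}$, the pair
takes $\Oh(\log f+\log\log g)$ bits. Rounding takes $\Oh(\log t)$ time, and
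decoding is one shift.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The empty tree is a leaf with label $0$, and Lemma~\ref{lem:update} keeps the
labels valid from then on. By Fact~\ref{fact:height}, $h=\Oh(f)$ w.h.p. So by
Lemma~\ref{lem:search}, \textsc{Search}$(x)$ takes $\Oh(\ell/\alpha+\log n)$
time. This bound also covers an update and its two roundings.

The bookends $a$ and $b$ of the final leaf are the nodes where the search last
turned right and left. One scan of $x$ and $b$ tells whether $x$ is stored. It
also tells whether any key has prefix $x$, since $b$ does if any key does. The
predecessor of $x$ is $a$. The successor is $b$ unless $b=x$, in which case it
is the next key in symmetric order, found in $\Oh(h)$ time.\footnote{If $\ell$
itself is wanted, it is attained at $a$ or $b$. The first mismatch within a
word is given by the most significant bit of an exclusive-or, which takes
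constant time~\cite{FW}.}

Finally, node $v$ stores its rank and two labels, each at most $\ell_v/\alpha$.
W.h.p.\ these take $\Oh(\log\log n+\log\log(\ell_v/\alpha))$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Search for both endpoints, and list the keys between the two leaves in
$\Oh(h+m)$ time, including or excluding the endpoints as required. The keys
with prefix $x$ form the range from $x$ to $x\top$, where $\top$ is an
imaginary character larger than all others. A scan for $x\top$ is a scan for
$x$ that reports every key with prefix $x$ as smaller.
\end{proof}

\section{Capped Zip-Tries}\label{sec:cap}

In this section we make the metadata size independent of the strings. The idea
is that an operation that matches more than $n$ words has time to visit every
node, so no label needs to exceed $n$. A \emph{capped zip-trie} is a zip-trie
whose labels are valid with respect to $\min\{\lambda,n\}$ in place of
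$\lambda$.

\begin{theorem}\label{thm:cap}
Under the assumptions of Theorem~\ref{thm:main}, a capped zip-trie meets the
time bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:range} with
$\Oh(\log\log n)$ bits of metadata per node and $\Oh(\ell/\alpha+\log n)$ words
of temporary space per operation, all w.h.p.
\end{theorem}

\begin{proof}
Fact~\ref{fact:min} also holds for $\min\{\lambda,n\}$, so
Lemma~\ref{lem:update} applies if an insertion rounds $\min\{p,n\}$ and
$\min\{q,n\}$. Each label is at most $n$, and so takes $\Oh(\log\log n)$ bits.

The labels are still underestimates, so \textsc{Search} is still correct.
Inequality~\eqref{eq:step} holds as long as $p,q\le n$, because
$\lambda(a,v)\ge p$ then implies $\min\{\lambda(a,v),n\}\ge p$, and likewise
for $q$. We therefore run \textsc{Search} and abandon it as soon as a scan
returns $t>n$. In that case $n<\ell/\alpha$, and it suffices to produce its
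output in $\Oh(n+\ell/\alpha)$ time without labels.

List the keys in order. In round $i=0,1,\dots$, discard keys from the front
while their word $i$ is smaller than that of $x$, and from the back while it is
larger. Here words are compared as strings of at most $\alpha$ characters,
possibly empty. The keys entering round $i$ agree with $x$ on the first $i$
words, so their $i$th words are sorted. The round thus discards exactly those
whose word $i$ differs from that of $x$. Each discarded key $v$ has
$\lambda(x,v)=i$, and we know on which side of $x$ it lies.

Stop after round $i$ if the list is empty or word $i$ of $x$ is not full. In
the latter case only $x$ itself can remain, and $\lambda(x,x)=i$. There are at
most $\ell/\alpha+1$ rounds and $n$ discards. We now know $p$, $q$, and the
number of keys smaller than $x$, and one more traversal of the tree finds the
path to the corresponding leaf.
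\end{proof}

\section{Future Work}

The precision $f$ is chosen from a bound $n$ given in advance, both here and
in~\cite{EGGK}. It would be good to have an equally short argument in which the
precision follows the current number of keys. We have not treated the parallel
and external-memory results of~\cite{EGGK}, and we leave open whether their
proofs can be shortened in the same way.

\appendix

\section{Related Prior Work}\label{app:related}

Manber and Myers~\cite{MM} store the exact LCP length of each midpoint of a
binary search with the two ends of its interval. They track the quantities we
call $p$ and $q$, and they obtain the stored values as minima over adjacent
pairs of strings. Our search is a form of theirs that tolerates underestimates.
Grossi and Italiano~\cite{GI} and Irving and Love~\cite{IL} maintain exact
values of this kind in trees that change shape.

Amir et al.~\cite[Section~2.1]{AFGKLL} compute the LCP of a query with a key
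from the minimum of two exact LCP lengths, taken through the best-matching key
seen so far. This is close to our formula for $s$. They also treat an insertion
as splitting one adjacent LCP value in two, and a deletion as replacing two by
their minimum \cite[Section~3]{AFGKLL}, as Lemma~\ref{lem:update} does.
Recomputing a subtree aggregate along an update path is a textbook technique
\cite[Chapter~14]{CLRS}. The observation that a relative error of $1/\log n$ is
affordable, and the encoding that exploits it, belong to Eppstein et
al.~\cite{EGGK}.

Searching sorted strings with no auxiliary data was studied by
Hirschberg~\cite{H}, and its complexity was determined by Andersson et
al.~\cite{AHHP}. The two-ended linear search in Section~\ref{sec:cap} is an
elementary method for that problem, for which we claim no novelty. Franceschini
and Grossi~\cite{FG} showed that a static array of strings, suitably permuted,
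can be searched with an optimal number of character comparisons and constant
extra space. Theorem~\ref{thm:cap} improves the bound for zip-tries; it is not
a space record for string dictionaries in general.

\section{Omitted Zip Tree Proof}\label{app:height}

In this appendix we prove Fact~\ref{fact:height} by the coin-flipping argument
of~\cite{TLT}. It uses only the heap order on $r_1$, so it applies however ties
are broken.

\begin{proof}[Proof of Fact~\ref{fact:height}]
Let $r=\lceil(c+1)\log n\rceil$. Except with probability at most
$n2^{-r}\le n^{-c}$, every rank $r_1$ is below $r$.

Fix a gap and one side of it, and reveal the ranks on that side in order,
moving away from the gap. Let $M$ be the largest rank seen so far, initially
$0$. Call the next key a \emph{record} if its rank is at least $M$, and a
\emph{strict} record if its rank exceeds $M$. Every ancestor of the gap's leaf
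on this side is a record, because the keys between it and the gap are its
descendants.

Given the past, a record is strict with probability $1/2$. So the strictness of
successive records is a sequence of independent fair coin flips, which we
extend by fresh flips when the keys run out. If all ranks are below $r$, then
fewer than $r$ records are strict. Having $8r$ records then requires fewer than
$r$ heads in the first $8r$ flips. By Hoeffding's inequality, this has
probability at most $\exp(-9r/4)\le n^{-c-1}$.

There are at most $2(n+1)\le3n$ choices of gap and side. Hence, with
probability at least $1-4n^{-c}$, all ranks are below $r$ and the height is
below $16r$.
\end{proof}

\end{document}
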